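# Universality and ∀∃ℝ-Completeness of Surjectivity for Bilinear and Quadratic Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Many nonconvex problems become convex once products of their parameters are treated as new coordinates. The substitution is lossless for every objective exactly when the underlying quadratic map is surjective. In 2002, Bullo, Cortés, Lewis and Martínez asked whether this property can be tested in polynomial time. We determine its complexity. We (1) construct, over every field, bilinear maps whose missed targets form a cone over the complement of any prescribed existentially definable set; (2) deduce that surjectivity is undecidable over $\mathbb Q$, and is $\forall\exists\mathbb R$-complete over $\mathbb R$, even for homogeneous quadratic self-maps of $\mathbb R^n$; and (3) show that it is equally hard to distinguish real bilinear maps that are open at the origin from those whose image is not dense. The second result also answers an open question in the compendium of Schaefer, Cardinal and Miltzow.

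## 1 Introduction

Reparameterization is a standard way to study models whose output depends on products of weights. Ding, Lu, Lu, Nowicki and Gao [1] apply it to one-layer linear self-attention. They minimize a convex loss over a vector $X$ of symmetrized weight products, and express the return to the weights as a bilinear system $b^\top D^{(r)}A_{:,j}=X_r$. Their hardness argument treats the matrices $D^{(r)}$ as a programming device. The unknowns of a hard problem are distributed over the two factors, and some variables are fixed to constants so that bilinear equations can express linear constraints.

A more basic question is whether such a system is solvable for *every* right-hand side. Motivated by nonlinear control, Bullo, Cortés, Lewis and Martínez [2] asked whether surjectivity of a real vector-valued quadratic form can be checked in polynomial time, and whether preimages under a surjective form can be found in polynomial time. Johnson, Šmigoc and Yang [3] study the bilinear case under the name *always solvable*. Even for polynomial maps of higher degree, the compendium [4, (A44)] lists as open whether surjectivity is $\forall\exists\mathbb R$-complete when the domain and codomain are whole Euclidean spaces.

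This paper settles these questions by adapting the encoding idea of [1] to a universally quantified right-hand side. The obstacle is that a reduction can no longer impose any equation. Each constraint becomes an output coordinate whose value is chosen by an adversary, so variables cannot be fixed and intermediate products cannot be trusted. We make the system detect such tampering, and arrange that detection lets the solver reach the target.

**Our contributions.** We call the set of missed targets the *gap set* of a map.

▶ We show that gap sets of bilinear maps are universal. For any integer polynomial system $f(x,y)=0$, we build a bilinear map whose gap set, over every field, is the cone over the parameters $x$ that admit no solution (Theorem 3.2). Over $\mathbb R$ and $\mathbb C$, the same holds for quadratic self-maps (Theorem 3.3).

▶ We prove that surjectivity of bilinear maps is complete for the $\forall\exists$ theory of the field, and that it is $\forall\exists\mathbb R$-complete for real quadratic self-maps (Theorem 3.4). Inverting a map that is promised to be surjective is NP-hard (Theorem 3.5). Both questions of [2] quoted above therefore have negative answers unless $\mathrm P=\mathrm{NP}$. The question of [4] has a positive answer already in degree two.

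▶ We show that hardness does not depend on missed sets of measure zero (Theorem 4.1). Density of the image and openness at the origin are both $\forall\exists\mathbb R$-complete (Corollary 4.2).

**Related work.** Earlier results come from two directions.

(1) **Images of bilinear and polynomial maps.** Two linearly independent bilinear forms always define a surjective map, and a surjective bilinear map $\mathbb R^p\times\mathbb R^q\to\mathbb R^m$ must have $m\le p+q-1$ [3]. Horowitz [5] gave a finite-dimensional surjective bilinear map that is not open at the origin. Arutyunov and Zhukovskiy [6] studied the stability and the zeros of surjective quadratic maps. With no bound on the degree, polynomial maps can miss prescribed finite sets [7] and certain algebraic sets of codimension at least two [8]. Our elementary first step, Lemma A.1, is in the spirit of those constructions.

(2) **Complexity of surjectivity.** Bürgisser and Cucker [9] proved $\forall\exists\mathbb R$-completeness for piecewise rational functions given by circuits. The closest result is due to Schaefer and Štefankovič [10], who proved it for polynomials of bounded degree between products of copies of $\mathbb R$ and $[-1,1]$. We remove the intervals and lower the degree to two. The classical reduction of Bass, Connell and Wright [11] preserves surjectivity but stops at degree three.

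Our detection mechanism uses multiplicative authentication tags, an idea familiar from circuits resilient to additive attacks [12]. There the keys are random and detection is probabilistic. Here the solver chooses the keys, and every nonzero perturbation must be detected, including perturbations of the detector.

## 2 Preliminaries

### 2.1 Bilinear and Quadratic Maps

Let $\mathbb F$ be a field. A *quadratic map* has homogeneous quadratic coordinates. A *bilinear map* $B:\mathbb F^p\times\mathbb F^q\to\mathbb F^m$ has coordinates $a^\top D_jb$, and is in particular a quadratic map on $\mathbb F^{p+q}$. We call the entries of $a$ *left variables* and those of $b$ *right variables*.

A *bi-affine map* $A$ has coordinates $\bar a^\top D_j\bar b$, where $\bar a=(1,a)$ and $\bar b=(1,b)$. Replacing the two leading ones by variables $a_0,b_0$ gives a bilinear map $A^{\mathrm h}$, which satisfies

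$$A^{\mathrm h}(a_0,a;b_0,b)=a_0b_0\,A(a/a_0,\,b/b_0)\qquad\text{if }a_0b_0\ne0.\tag{1}$$

### 2.2 Gap Sets

For $P:\mathbb F^n\to\mathbb F^m$, let $\operatorname{Gap}(P)=\mathbb F^m\setminus P(\mathbb F^n)$. Over $\mathbb R$, both $\|\cdot\|$ and $\operatorname{dist}$ refer to the maximum norm.

A real quadratic map is *open at the origin* if the image of every neighborhood of $0$ contains a neighborhood of $0$. By homogeneity, this holds exactly when the image of some bounded set contains a neighborhood of $0$. Openness at the origin implies surjectivity, which implies density of the image.

### 2.3 Complexity Background

Input maps have integer coefficients. A *circuit* is a sequence of values that starts with the inputs and in which each later value is $1$, or a sum, difference or product of two earlier values.

The class $\forall\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding sentences $\forall x\,\exists y\,\Psi(x,y)$ over $\mathbb R$, with $\Psi$ quantifier-free. It contains $\Pi_2^{\mathrm p}$ and $\exists\mathbb R$. We use three published facts.

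**(F1)** [10, Proposition 2.1 and Corollary 2.12]. Let $f$ be an integer polynomial, given as a sum of monomials with exponents in unary. Deciding

$$\forall x\in I^k\ \exists y\in I^n:\ f(x,y)=0\tag{2}$$

is $\forall\exists\mathbb R$-complete both for $I=\mathbb R$ and for $I=[-1,1]$.

**(F2)** [13]. The $\forall\exists$ theory of the field $\mathbb Q$ is undecidable.

**(F3)** [14, Theorem 14.16]. A real formula of length $L$ with two quantifier blocks and one free variable is equivalent to a quantifier-free formula whose integer coefficients have at most $2^{L^{O(1)}}$ bits.

## 3 Gap Sets and Computational Limits of Quadratic Maps

This section first shows how to impose constraints on a map whose outputs are all adversarial. The universality and hardness results follow from that construction.

**Constraint form.** A circuit can be described by two bi-affine maps. The equations $R(a,b)=0$ say that every gate is evaluated correctly, and $T(a,b)$ reads off the outputs. Simply listing the coordinates of $T$ and $R$ does not preserve surjectivity. For example, under the constraints $z_1=y^2$ and $z_2=y^2$, the output $y+(z_1-z_2)z_1$ equals $y$. If the second constraint is shifted to $z_2=y^2-1$, the output becomes $y+y^2$, which misses a half-line.

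**Protected map.** Let $T$ and $R$ be bi-affine maps on $\mathbb F^p\times\mathbb F^q$, with $m$ and $\ell$ outputs respectively. Write $R_j=\bar a^\top D_j\bar b$. We add

- left variables $\tau_1,\tau_2\in\mathbb F^{p+1}$ (*tags*) and $\varphi\in\mathbb F^{\ell+p+1}$ (*flags*);
- right variables $\kappa_1,\kappa_2\in\mathbb F$ (*keys*) and $C\in\mathbb F^{m\times(\ell+p+1)}$.

The bi-affine map $A_{T,R}$ has outputs $(t,e)$, where $e=(r,\rho_1,\rho_2,\sigma)$ and

$$\begin{aligned}
t&=T(a,b)+C\varphi,\\
r&=R(a,b),\\
\rho_i&=\tau_i-\kappa_i\bar a\qquad(i=1,2),\\
\sigma&=\varphi-\big((\tau_1^\top D_j\bar b)_{j\le\ell},\ \kappa_2\tau_1-\kappa_1\tau_2\big).
\end{aligned}\tag{3}$$

Eliminating the tags gives the identity

$$\varphi=\sigma+\big((\kappa_1r_j+\rho_1^\top D_j\bar b)_{j\le\ell},\ \kappa_2\rho_1-\kappa_1\rho_2\big).\tag{4}$$

**Lemma 3.1 (*Protection of constraints*).** *If $R$ is surjective, then*
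$$\operatorname{Gap}(A_{T,R})=\big(\mathbb F^m\setminus T(R^{-1}(0))\big)\times\{0\}.$$

By (4), the flags vanish when $e=0$. For any other $e$, some choice of keys makes a flag nonzero, and $C$ can then produce any $t$. Appendix A.1 gives the details.

**Prescribing the gap set.** For a system $f=(f_1,\dots,f_s)$ of integer polynomials, let
$$S_f=\{x\in\mathbb F^k:\ f(x,y)=0\text{ for some }y\in\mathbb F^n\}.$$

**Theorem 3.2 (*Universality of bilinear gap sets*).** *From a circuit for $f$, one can compute in polynomial time a bilinear map $B$, with coefficients in $\{0,\pm1\}$ and an even number of outputs, such that over every field $\mathbb F$,*

$$\operatorname{Gap}(B)=\big\{h\cdot(1,x,0,\dots,0):\ h\ne0,\ x\in\mathbb F^k\setminus S_f\big\}.\tag{5}$$

*Proof (sketch).* Two shears turn $f$ into a polynomial map with gap set $(\mathbb F^k\setminus S_f)\times\{0\}$. Its gate constraints are triangular, so they form a surjective map $R$. Lemma 3.1 then gives a bi-affine map with the same missed points. It remains to fix the homogenizing variables $a_0,b_0$ away from zero. We output the products $a_0b_0$ and $\eta b_0$, where $\eta$ is one more flag. The flag can be made nonzero unless the first product is nonzero and the second is zero, and in that case (1) applies. ∎

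The full argument is in Appendix A.2. As an illustration, $f=(x^2-2)y-1$ yields a bilinear map that is surjective over $\mathbb Q$. Over $\mathbb R$, the same map misses exactly the nonzero points of two lines.

These maps have more inputs than outputs. The next theorem, proved in Appendix A.3, removes the surplus.

**Theorem 3.3 (*Reduction to self-maps*).** *From a quadratic map $Q:\mathbb R^n\to\mathbb R^m$ with $m$ even, one can compute in polynomial time a quadratic map $\widehat Q:\mathbb R^N\to\mathbb R^N$ with*
$$\operatorname{Gap}(\widehat Q)=\operatorname{Gap}(Q)\times\{0\}.$$
*The same holds over $\mathbb C$, for every $m$.*

**Testing and inverting surjective maps.** We can now answer the questions from the introduction.

**Theorem 3.4 (*Complexity of surjectivity*).**

1. *Surjectivity is $\forall\exists\mathbb R$-complete for real bilinear maps, for quadratic maps $\mathbb R^n\to\mathbb R^n$, and for polynomial maps $\mathbb R^n\to\mathbb R^n$.*
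2. *Over any fixed field, surjectivity of bilinear maps is polynomial-time equivalent to the $\forall\exists$ theory of that field. It is $\Pi_2^{\mathrm p}$-hard over every field, $\Pi_2^{\mathrm p}$-complete over every finite field, and undecidable over $\mathbb Q$.*

In particular, unless $\mathrm{NP}=\mathrm{coNP}$, neither surjectivity nor its failure has short certificates that can be checked in polynomial time.

**Theorem 3.5 (*Hardness of inversion under a promise*).** *Suppose that a polynomial-time algorithm, given any surjective real bilinear map, returns a rational point at distance less than $1/2$ from a preimage of $(1,0,\dots,0)$. Then $\mathrm P=\mathrm{NP}$. The same holds for surjective quadratic self-maps. Both statements remain true if a preimage with entries in $\{0,1\}$ is promised to exist.*

Appendix A.4 proves both theorems.

## 4 Hardness Persists for Gap Sets with Interior

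The gap set in (5) lies in a proper subspace, so an arbitrarily small perturbation makes any target attainable. This leaves room for an efficient test that ignores exceptional targets. The following theorem rules that out, unless $\mathrm P=\forall\exists\mathbb R$.

**Theorem 4.1 (*Open versus non-dense*).** *From a sentence (2) with $I=[-1,1]$, one can compute in polynomial time a real bilinear map $B$ with integer coefficients such that:*

1. *if the sentence is true, then $B$ is open at the origin;*
2. *if the sentence is false, then $\operatorname{Gap}(B)$ contains a nonempty open cone.*

The proof is in Appendix B. It rests on a quantitative reading of (4). A perturbation of size $\delta$ changes the circuit output by $O(\delta)$ and allows a flag of size at least $\delta/2$. A bounded matrix $C$ can therefore repair the error, but cannot move the output by more than $O(\delta)$. The required bounds must themselves be enforced by bilinear equations with adversarial right-hand sides, and we obtain such equations from quaternion multiplication.

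**Corollary 4.2 (*Openness and density*).** *For real bilinear maps, and for real quadratic maps, deciding openness at the origin and deciding density of the image are both $\forall\exists\mathbb R$-complete.*

Brockett's necessary condition for feedback stabilization [15] requires the right-hand side of a control system to be open at the equilibrium. Checking this condition is thus $\forall\exists\mathbb R$-complete already for the systems $\dot x=B(u,v)$ with controls $u,v$.

## 5 Conclusion

Deciding whether a bilinear parameterization reaches every target is as hard as deciding arbitrary $\forall\exists$ sentences over the underlying field. Over the reals, the difficulty survives both the restriction to quadratic self-maps and the relaxation to dense images. All the reductions rely on identity (4), which lets a bilinear system detect changes to its own right-hand side.

**Limitation.** These are worst-case results for arbitrary coefficient matrices. They make no claim about the particular attention map of [1], and do not rely on the theorems of that paper. Theorem 4.1 is not proved for self-maps, and we do not treat bilinear maps in the extremal format $m=p+q-1$. A third question in [2], on testing indefiniteness, is a semidefinite feasibility problem and is not addressed here.

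## References

[1] Y. Ding, S. Lu, Y. Lu, T. Nowicki, J. Gao. Optimality and NP-hardness of transformers in learning Markovian dynamical functions. NeurIPS, 2025. arXiv:2510.18638.

[2] F. Bullo, J. Cortés, A. D. Lewis, S. Martínez. Computational problems for vector-valued quadratic forms. arXiv:math/0204068, 2002. See also their chapter in *Unsolved Problems in Mathematical Systems and Control Theory*, Princeton University Press, 2004.

[3] C. R. Johnson, H. Šmigoc, D. Yang. Solution theory for systems of bilinear equations. *Linear and Multilinear Algebra*, 2014. arXiv:1303.4988.

[4] M. Schaefer, J. Cardinal, T. Miltzow. The existential theory of the reals as a complexity class: a compendium. arXiv:2407.18006, 2024.

[5] C. Horowitz. An elementary counterexample to the open mapping principle for bilinear maps. *Proceedings of the AMS*, 1975.

[6] A. V. Arutyunov, S. E. Zhukovskiy. Properties of surjective real quadratic maps. *Sbornik: Mathematics*, 2016.

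[7] J. F. Fernando, J. M. Gamboa. Polynomial images of $\mathbb R^n$. *Journal of Pure and Applied Algebra*, 2003.

[8] V. B. Barth. Surjective morphisms from affine space to its Zariski open subsets. *International Journal of Mathematics*, 2023.

[9] P. Bürgisser, F. Cucker. Exotic quantifiers, complexity classes, and complete problems. *Foundations of Computational Mathematics*, 2009.

[10] M. Schaefer, D. Štefankovič. Beyond the existential theory of the reals. *Theory of Computing Systems*, 2024. Numbering follows arXiv:2210.00571.

[11] H. Bass, E. H. Connell, D. Wright. The Jacobian conjecture: reduction of degree and formal expansion of the inverse. *Bulletin of the AMS*, 1982.

[12] D. Genkin, Y. Ishai, M. Prabhakaran, A. Sahai, E. Tromer. Circuits resilient to additive attacks with applications to secure computation. STOC, 2014.

[13] J. Koenigsmann. Defining $\mathbb Z$ in $\mathbb Q$. *Annals of Mathematics*, 2016.

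[14] S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, second edition. Springer, 2006.

[15] R. W. Brockett. Asymptotic stability and feedback stabilization. In *Differential Geometric Control Theory*, Birkhäuser, 1983.

# Appendix

The proofs are arranged in order of dependence.

1. Sections A.1 and A.2 construct bilinear maps with prescribed gap sets over any field.
2. Section A.3 passes to self-maps, and Section A.4 derives the complexity results.
3. Sections B.1–B.3 give quantitative real versions of the three steps in Section A.2, and Section B.4 combines them.

## A Proofs for Gap Set Characterization

### A.1 Protection of Constraints (Lemma 3.1)

*Proof.* Consider a target $(t,e)$.

**Case $e=0$.** Any preimage has $R(a,b)=0$, and has $\varphi=0$ by (4). Hence $t\in T(R^{-1}(0))$. Conversely, if $R(a,b)=0$, setting all added variables to zero gives a preimage of $(T(a,b),0)$.

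**Case $e\ne0$.** Since $R$ is surjective, we can fix $(a,b)$ with $R(a,b)=r$. For each choice of keys, the last two lines of (3) have a unique solution $\tau_1,\tau_2,\varphi$. Write $\varphi(\kappa_1,\kappa_2)$ for the resulting flags. By (4),

$$\varphi(1,0)-\varphi(0,0)=(r,-\rho_2),\qquad \varphi(0,1)-\varphi(0,0)=(0,\rho_1).\tag{6}$$

If $\varphi(0,0)$, $\varphi(1,0)$ and $\varphi(0,1)$ all vanished, then $r,\rho_1,\rho_2$ would vanish by (6), and $\sigma$ would vanish by (4). This contradicts $e\ne0$. Choose keys with $\varphi\ne0$. The matrix $C$ occurs only in the first line of (3), so we may choose it to satisfy $C\varphi=t-T(a,b)$. ∎

### A.2 Universality (Theorem 3.2)

For a polynomial map $f(x,y)$ with $s$ outputs, define

$$P_f(x,y,u,c,d)=\big(x,\ v,\ u+d^\top v\big),\qquad\text{where }v=f(x,y)+uc,\tag{7}$$

with $u\in\mathbb F$ and $c,d\in\mathbb F^s$.

**Lemma A.1 (*Polynomial gap sets*).** $\operatorname{Gap}(P_f)=(\mathbb F^k\setminus S_f)\times\{0\}$.

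*Proof.* Consider a target $(x,v,w)$.

If $v\ne0$, take $y=0$, $u=1$, $c=v-f(x,0)$, and any $d$ with $d^\top v=w-1$. If $v=0$ and $w\ne0$, take $y=0$, $u=w$, $c=-f(x,0)/w$ and $d=0$.

If $v=0$ and $w=0$, the last coordinate forces $u=0$. A preimage then exists exactly when $f(x,y)=0$ is solvable. ∎

**Lemma A.2 (*Variable fixing*).** *Let $A$ be bi-affine with $m$ outputs. Add a left variable $\eta$ and right variables $g\in\mathbb F^m$, and define the bilinear map*
$$B=\big(a_0b_0,\ A^{\mathrm h}+\eta g,\ \eta b_0\big).$$
*Then $\operatorname{Gap}(B)=\{h\cdot(1,v,0):h\ne0,\ v\in\operatorname{Gap}(A)\}$.*

*Proof.* Consider a target $(h,t,h')$. If $h'\ne0$, take $(a_0,b_0,\eta)=(h,1,h')$. If $h=h'=0$, take $(a_0,b_0,\eta)=(0,0,1)$. In both cases $\eta\ne0$, so a suitable $g$ produces $t$.

If $h\ne0$ and $h'=0$, the outer equations are equivalent to $a_0b_0=h$ and $\eta=0$. By (1), the target is then attained exactly when $t/h$ lies in the image of $A$. ∎

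*Proof of Theorem 3.2.* Extend the given circuit to a circuit $z_1,\dots,z_N$ for $P_f$. Introduce left and right copies $a,b\in\mathbb F^N$ of its values. For a gate $z_j$ equal to $1$, $z_i\pm z_l$ or $z_iz_l$, let $g_j(a,b)$ be $1$, $a_i\pm b_l$ or $a_ib_l$, respectively. Set
$$R(a,b)=\big(a-b,\ (a_j-g_j(a,b))_{j\text{ a gate}}\big),$$
and let $T$ select the entries of $a$ that correspond to circuit outputs.

The map $R$ is surjective. Indeed, given a target, we process $j=1,\dots,N$ in order. We set $a_j=0$ at an input, solve for $a_j$ at a gate, and in either case then solve for $b_j$.

The zeros of $R$ are the pairs $a=b$ that list a correct evaluation of the circuit. Hence $T(R^{-1}(0))$ is the image of $P_f$. By Lemmas 3.1 and A.1, the map $A=A_{T,R}$ satisfies
$$\operatorname{Gap}(A)=(\mathbb F^k\setminus S_f)\times\{0\}.$$

If $A$ has an odd number of outputs, replace it by $(A+\eta'g',\eta')$, with a new left variable $\eta'$ and a new right vector $g'$. This map has one more output, and its gap set is $\operatorname{Gap}(A)\times\{0\}$. Lemma A.2 now gives (5) and adds two outputs.

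Every step takes polynomial time, uses only the coefficients $0,\pm1$, and is independent of $\mathbb F$. ∎

### A.3 Reduction to Self-Maps (Theorem 3.3)

We use a surjective self-map whose fiber over zero contains a free variable. Define $\psi:\mathbb C^3\to\mathbb C^3$ by
$$\psi(u,v,y)=\big(uy+v^2,\ vy+u^2,\ uv\big).$$

**Lemma A.3 (*Fibers of $\psi$*).** *We have $\psi(u,v,y)=0$ exactly when $u=v=0$. Every nonzero $w\in\mathbb C^3$ has a preimage with $u+v\ne0$.*

*Proof.* If $\psi=0$, one of $u,v$ vanishes by the third coordinate, and the other then vanishes by the first or second. The converse is immediate.

Let $w\ne0$, and suppose first that $w_3=0$. If $w_1\ne0$, take $u=0$, $v=\sqrt{w_1}$ and $y=w_2/v$. Otherwise $w_2\ne0$, and we take $u=\sqrt{w_2}$ and $v=y=0$.

Now suppose $w_3\ne0$. For $u\ne0$, put $v=w_3/u$ and $y=(w_1-v^2)/u$. The first and third equations hold. With $z=u^2$, the second is equivalent to
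$$z^3-w_2z^2+w_1w_3z-w_3^3=0.$$
The three roots have product $w_3^3$. They are therefore nonzero, and they cannot all equal $-w_3$. Choose a root $z\ne-w_3$ and a square root $u$ of it. Then $u+v=(z+w_3)/u\ne0$. ∎

*Proof of Theorem 3.3.* In the real case, add an unused input if $n$ is odd, and pair up coordinates. This presents $Q$ as a map $\mathbb C^{n'}\to\mathbb C^{m'}$ that is quadratic over $\mathbb R$. In the complex case, take $n'=n$ and $m'=m$.

For $u,v,y\in\mathbb C^{n'}$ and $c\in\mathbb C^{m'}$, let $\Phi=\sum_i(u_i+v_i)$ and define
$$\widehat Q(u,v,y,c)=\big(Q(y)+\Phi c,\ \psi(u_1,v_1,y_1),\dots,\psi(u_{n'},v_{n'},y_{n'})\big).$$
This is a self-map of $\mathbb C^{3n'+m'}$, and it is quadratic over the field in question.

Consider a target $(t,w^{(1)},\dots,w^{(n')})$. If every $w^{(i)}$ is zero, Lemma A.3 forces $u=v=0$ and leaves $y$ free. The target is then attained exactly when $t$ lies in the image of $Q$.

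Otherwise, fix $j$ with $w^{(j)}\ne0$. Choose preimages of all the $w^{(i)}$, with $u_j+v_j\ne0$. Negating $(u_j,v_j,y_j)$ preserves its image under $\psi$ and changes $\Phi$ by a nonzero amount. We may therefore assume $\Phi\ne0$, and take $c=(t-Q(y))/\Phi$. ∎

### A.4 Complexity of Testing and Inversion (Theorems 3.4 and 3.5)

*Proof of Theorem 3.4.* Surjectivity of $P$ is the sentence $\forall t\,\exists z:P(z)=t$. This gives all the upper bounds.

For part 1, a sentence (2) with $I=\mathbb R$ is true exactly when $S_f=\mathbb R^k$. By Theorems 3.2 and 3.3, this is equivalent to surjectivity of $B$, and also to surjectivity of the self-map $\widehat B$. Hardness follows from (F1).

For part 2, consider a sentence $\forall x\,\exists y\,\Psi$ in the language of rings. For each atom $g=0$, add existential variables $\theta,\theta'$ and the equations
$$g\theta=0,\qquad g\theta'=1-\theta.$$
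These are always solvable. They force $\theta=1$ if $g=0$, and $\theta=0$ otherwise. Evaluate $\Psi$ on these indicators, using $1-\theta$ for negation and products for conjunction, and require the result to equal $1$. This gives a polynomial-size circuit for a system $f$ such that the sentence is true exactly when $S_f=\mathbb F^k$. Theorem 3.2 completes the reduction.

Over any field, quantifiers can be restricted to $\{0,1\}$ by the condition $z^2=z$, which gives $\Pi_2^{\mathrm p}$-hardness. Undecidability over $\mathbb Q$ follows from (F2). ∎

*Proof of Theorem 3.5.* Given a 3-CNF formula, let $f(y)$ consist of the polynomials $y_i(1-y_i)$ and one product for each clause. The product has a factor $1-y_i$ for each positive literal and $y_i$ for each negative literal. The zeros of $f$ are the satisfying assignments.

Apply Theorem 3.2 with $k=0$, and suppose the formula is satisfiable. Then $B$ is surjective. To obtain a $0/1$ preimage of $(1,0,\dots,0)$, evaluate the circuit for $P_f$ at a satisfying assignment with $u=0$ and $c=d=0$. Use these values for $a$ and $b$, put $a_0=b_0=1$, and set all other variables to zero.

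The proofs in Sections A.1 and A.2 show that every preimage of this target satisfies
$$a_0b_0=1,\qquad a_i=a_0y_i,\qquad b_i=b_0y_i$$
for some satisfying assignment $y$, where $a_i,b_i$ are the copies of the input $y_i$. At least one of $|a_0|,|b_0|$ is at least $1$. On that side, comparing the absolute values of the approximate coordinates with $1/2$ recovers $y$.

To decide satisfiability, run the assumed algorithm for its time bound, decode both sides, and test the two assignments.

For self-maps, use $\widehat B$. Every preimage of $(1,0,\dots,0)$ under $\widehat B$ contains a preimage under $B$ among its coordinates, and every preimage under $B$ extends by zeros. ∎

## B Proof for Open versus Non-Dense Maps (Theorem 4.1)

Fix a sentence (2) with $I=[-1,1]$.

### B.1 A Polynomial Map on a Cube

**Lemma B.1 (*Conic form of the sentence*).** *One can compute in polynomial time an integer polynomial map $P$, written as sums of monomials, whose image $W$ on the cube $\{\|w\|\le1\}$ has the following properties.*

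1. *If the sentence is true, then $W$ contains every $t$ with $\|t\|\le1/2$.*
2. *If the sentence is false, there are $t^*$ and $\gamma>0$ such that $\operatorname{dist}(\lambda t^*,W)\ge\gamma|\lambda|$ for all $\lambda\in\mathbb R$.*

*Proof.* Let $\omega=(x,y,\mu)$, where $\mu\in\mathbb R^k$, and put $\mu_0=1-\sum_{i=1}^k\mu_i$. For $\xi=(\xi_0,\dots,\xi_k)$, define a matrix $M(\omega)$ by letting $M(\omega)\xi$ have the $s=2k+1$ coordinates
$$\mu_0f(x,y)\xi_0,\qquad \mu_0(\xi_i-x_i\xi_0),\qquad \mu_i(\xi_0-x_i\xi_i)\qquad(1\le i\le k).$$
Following (7), set
$$P(\xi,\omega,u,c,d)=(\xi,\ v,\ u+d^\top v),\qquad\text{where }v=M(\omega)\xi+uc.$$
Its expansion into monomials has polynomial size. In the rest of the proof, all inputs of $P$ range over $[-1,1]$.

**True sentences.** We first show that every $\xi\ne0$ lies in the kernel of some $M(\omega)$. If $|\xi_0|=\|\xi\|$, take $\mu=0$, $x_i=\xi_i/\xi_0$, and $y$ with $f(x,y)=0$. Otherwise choose $i\ge1$ with $|\xi_i|=\|\xi\|$, let $\mu$ be the $i$th unit vector, and take $x_i=\xi_0/\xi_i$.

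Now let $(\xi,v,t_0)$ have norm at most $1/2$, and choose $\omega$ with $M(\omega)\xi=0$. If $v=0$, take $u=t_0$ and $c=d=0$. Otherwise, let $d$ be a signed unit vector supported at a largest coordinate of $v$ in absolute value. Choose its sign so that $u=t_0-d^\top v$ satisfies $|u|=|t_0|+\|v\|$. Then $|u|\le1$, and $c=v/u$ lies in the cube. In both cases we obtain a preimage.

**False sentences.** The points $x\in[-1,1]^k$ that admit a solution form a compact proper subset of the cube. Hence some $x^*\in(-1,1)^k$ admits none. Put $\xi^*=(1,x^*)$ and $t^*=(\xi^*,0,0)$.

Suppose $M(\omega)\xi^*=0$. Since $1-x_ix_i^*\ne0$, we get $\mu=0$ and $\mu_0=1$. Then $x=x^*$ and $f(x^*,y)=0$, a contradiction. By compactness, $\gamma_0=\min_\omega\|M(\omega)\xi^*\|$ is positive. Let $\Gamma$ bound the operator norms of all the $M(\omega)$.

If $\|P(\xi,\omega,u,c,d)-\lambda t^*\|=\delta$, then
$$\|\xi-\lambda\xi^*\|\le\delta,\qquad\|v\|\le\delta,\qquad|u|\le(s+1)\delta.$$
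Thus $\|M(\omega)\xi\|=\|v-uc\|\le(s+2)\delta$, and so $\gamma_0|\lambda|\le(s+2+\Gamma)\delta$. Take $\gamma=\gamma_0/(s+2+\Gamma)$. ∎

### B.2 Quantitative Protection

**Lemma B.2 (*Bounded repair*).** *From $P$, one can compute in polynomial time an integer $\Lambda$ and an integer bi-affine map $A$ with outputs $(t,e)$ such that, for some $\delta_0,K>0$:*

1. *every $(t,e)$ with $t\in W$ and $\|e\|\le\delta_0$ has a preimage of norm at most $\Lambda$;*
2. *the image $(t,e)$ of every point of norm at most $4\Lambda$ satisfies $\operatorname{dist}(t,W)\le K\|e\|$.*

*Proof.* Let $n$ now denote the number of inputs of $P$. Compute its monomials by a sequence $z_1,\dots,z_N$, in which $z_i=w_i$ for $i\le n$, and $z_j=z_{i(j)}z_{l(j)}$ with $i(j),l(j)<j$ for $j>n$. All these values lie in $[-1,1]$ when $\|w\|\le1$.

We have $P(w)=T(z)$ for an integer affine map $T$. Let $L$ be $5^N$ times the sum of the absolute values of the coefficients of $T$. Set $\Lambda=2L+3$ and $\delta_0=5^{-N}$.

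Take left variables $(a,a')\in\mathbb R^N\times\mathbb R^n$ and right variables $(b,b')$ of the same shape. Let $R$ have the coordinates
$$a-b,\qquad a'-b',\qquad\big(a_j-a_{i(j)}b_{l(j)}\big)_{j>n},\qquad\big(a_ib_i+a_i'b_i'-1\big)_{i\le n}.$$
Define $A=A_{T,R}$ by (3), with $T$ applied to $a$.

**Solving the perturbed constraints.** Let $t=P(w)$ with $\|w\|\le1$, let $\|e\|\le\delta_0$, and write $\delta=\|r\|$. Put $a_i=(1-2\delta)w_i$ for $i\le n$. The first and third groups of equations in $R=r$ then determine $b$ and the rest of $a$.

Let $\Delta_j$ be the largest of $|a_i-z_i|$ and $|b_i-z_i|$ over $i\le j$. We have $\Delta_n\le3\delta$. For $j>n$, we have $\Delta_j\le3\Delta_{j-1}+2\delta$ as long as $\Delta_{j-1}\le1$. By induction, $\Delta_j\le5^j\delta\le1$ for $n\le j\le N$. Therefore

$$\|a\|,\|b\|\le2,\qquad\|T(a)-t\|\le L\delta.\tag{8}$$

For $i\le n$, we have $|a_ib_i|\le1-2\delta$. The two remaining equations for this index thus have the form $a_i'-b_i'=\varepsilon$ and $a_i'b_i'=\nu$, with $|\varepsilon|\le1/5$ and $0\le\nu\le2$. They have the real solution
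$$a_i'=\tfrac12\big(\sqrt{\varepsilon^2+4\nu}+\varepsilon\big),\qquad b_i'=\tfrac12\big(\sqrt{\varepsilon^2+4\nu}-\varepsilon\big),$$
and both values lie in $[0,2]$.

**Repairing the output.** By (6), one of the key pairs $(0,0)$ and $(1,0)$ gives $\|\varphi\|\ge\delta/2$. If $\delta=0$, take $C=0$. Otherwise, (8) lets us solve $C\varphi=t-T(a)$ with a matrix $C$ that has one nonzero column and entries of absolute value at most $2L$.

The tags have norm at most $3$. Each $D_j$ has at most three nonzero entries, all equal to $\pm1$, so (4) gives $\|\varphi\|\le8\delta_0\le2$. All variables are therefore bounded by $\Lambda$, which proves part 1.

**Bounding the displacement.** Consider any point of norm at most $4\Lambda$, with image $(t,e)$. Implied constants below depend only on $P$.

The equations $R=r$ give $a_i^2+(a_i')^2=1+O(\|e\|)$ for $i\le n$. Hence $(a_1,\dots,a_n)$ is within $O(\|e\|)$ of a point $w$ of the cube. Since all variables are bounded, induction over the gates gives $a=z(w)+O(\|e\|)$. Identity (4) gives $\varphi=O(\|e\|)$. It follows that
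$$t=T(a)+C\varphi=P(w)+O(\|e\|),$$
which proves part 2. ∎

### B.3 Bounding a Variable by Bilinear Equations

Let $\mathbb H$ denote the quaternions, with basis $1,\mathbf i,\mathbf j,\mathbf k$ and Euclidean modulus $|\cdot|$. Write $\pi(\alpha)$ for the $\mathbf i$-coordinate of $\alpha\in\mathbb H$. For $a_0\in\mathbb R$ and $\alpha,\beta\in\mathbb H$, define
$$G(a_0,\alpha;\beta)=\big(\alpha\beta-a_0\beta\mathbf i,\ a_0\operatorname{Re}\beta\big)\in\mathbb H\times\mathbb R.$$
This map is real bilinear in $(a_0,\alpha)$ and $\beta$.

**Lemma B.3 (*Bilinear confinement*).**

1. *If $|\zeta|,|h|\le1/4$ and $|\theta|\le1/2$, there are $\alpha,\beta$ of modulus at most $2$ with $G(1,\alpha;\beta)=(\zeta,h)$ and $\pi(\alpha)=\theta$.*
2. *If $G(a_0,\alpha;\beta)=(\zeta,h)$ with $h\ne0$ and $|\zeta|\le|h|$, then $a_0\ne0$ and $|\alpha|\le2|a_0|$.*

*Proof.* For part 1, let $s\in[0,1]$ and put
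$$\beta_s=h+\sqrt{1-s^2}\,\mathbf i+s\,\mathbf j,\qquad\alpha_s=\beta_s\mathbf i\beta_s^{-1}+\zeta\beta_s^{-1}.$$
Then $G(1,\alpha_s;\beta_s)=(\zeta,h)$. Since $1\le|\beta_s|\le2$, we have $|\zeta\beta_s^{-1}|\le1/4$ and $|\alpha_s|\le5/4$.

The quaternion $\beta_0$ commutes with $\mathbf i$, so $\pi(\alpha_0)\ge3/4$. Also $(h+\mathbf j)\,\mathbf i\,(h-\mathbf j)=(h^2-1)\mathbf i-2h\mathbf k$, so
$$\pi(\alpha_1)\le\frac{h^2-1}{h^2+1}+\frac14\le-\frac{15}{17}+\frac14<-\frac12.$$
The intermediate value theorem gives $s$ with $\pi(\alpha_s)=\theta$.

For part 2, $h\ne0$ forces $a_0\ne0$ and $\beta\ne0$. Moreover $|\zeta|\le|h|\le|a_0||\beta|$. Hence $|\alpha||\beta|\le|a_0||\beta|+|\zeta|\le2|a_0||\beta|$. ∎

### B.4 Assembling the Map

*Proof of Theorem 4.1.* Take $A$ and $\Lambda$ from Lemma B.2. From here on, $a=(a_l)$ and $b=(b_l)$ denote all left and right variables of $A$, including tags, flags, keys and the entries of $C$.

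For each $a_l$, introduce a left quaternion $\alpha_l$ and a right quaternion $\beta_l$. For each $b_l$, introduce a right quaternion $\alpha_l'$ and a left quaternion $\beta_l'$. Substitute
$$a_l=2\Lambda\,\pi(\alpha_l),\qquad b_l=2\Lambda\,\pi(\alpha_l'),$$
and define
$$B=\Big(A^{\mathrm h}(a_0,a;b_0,b),\ \big(G(a_0,\alpha_l;\beta_l)\big)_l,\ \big(G(b_0,\alpha_l';\beta_l')\big)_l\Big).$$
This map is bilinear, has integer coefficients, and is computable in polynomial time.

**True sentences.** Consider a target of norm at most $\min(\delta_0,1/8)$, and set $a_0=b_0=1$. By part 1 of Lemmas B.1 and B.2, the first block of the target equals $A(a,b)$ for some $(a,b)$ of norm at most $\Lambda$. By part 1 of Lemma B.3, these values of $a_l$ and $b_l$ can be realized while meeting every remaining block, using quaternions of modulus at most $2$. The image of a bounded set thus contains a neighborhood of $0$, so $B$ is open at the origin.

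**False sentences.** Let $v^*$ be the target whose first block is $(t^*,0)$ and whose other blocks all equal $(0,1)$. Suppose that $B$ attains a target at distance $\varepsilon\le1/3$ from $v^*$, and let $(t,e)$ be its first block.

Every other block $(\zeta,h)$ satisfies $|\zeta|\le2/3\le h$. By part 2 of Lemma B.3, we have $a_0b_0\ne0$, and $(a/a_0,b/b_0)$ has norm at most $4\Lambda$. Put $\lambda=1/(a_0b_0)$. By (1),
$$A(a/a_0,b/b_0)=(\lambda t,\lambda e).$$
Part 2 of Lemmas B.1 and B.2 now gives
$$\gamma|\lambda|\le\operatorname{dist}(\lambda t^*,W)\le|\lambda|\,\|t-t^*\|+K|\lambda|\,\|e\|\le(1+K)|\lambda|\,\varepsilon.$$
Hence $\varepsilon\ge\gamma/(1+K)$. The map $B$ therefore misses an open ball around $v^*$, and by homogeneity it misses all positive multiples of that ball. ∎

*Proof of Corollary 4.2.* Hardness of both problems follows from Theorem 4.1 and (F1). It remains to show membership for a quadratic map $Q$.

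Density is expressed by the sentence $\forall t\,\forall\varepsilon>0\,\exists z:\|Q(z)-t\|<\varepsilon$.

Openness at the origin means that the formula
$$\forall t\,\exists z:\quad\|t\|\le1\ \Rightarrow\ \big(Q(z)=t\ \text{ and }\ \|z\|\le H\big)$$
holds for some real $H$. The set of such $H$ is closed upward. By (F3) and Cauchy's bound on polynomial roots, this set, if nonempty, contains $2^{2^j}$ for a value $j$ given by a fixed polynomial in the input length. That number can be defined by $j$ successive squarings inside the existential block. The result is an equivalent $\forall\exists$ sentence of polynomial size. ∎
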